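# Ridge Classification with Synthetic Data: A Short Proof from One Trace Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

El Firdoussi et al. (2025) state a formula for the high-dimensional accuracy of a ridge classifier trained on real and pruned synthetic data. That formula is false as printed: it neglects the error in the generator's mean and the reuse of the generator's training data, and it has two incorrect constants. We prove the corrected theorem, for the same model and under the same growth assumptions, by a much shorter argument. After the group means are separated from the within-group scatter, the classifier's performance depends on two normalized traces. One elementary identity, applied three times, determines both, and a derivative in the ridge parameter gives the variance. No deterministic equivalent or random matrix limit theorem is used.

## 1 Introduction

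A generator fitted on a finite sample passes its estimation error to any model trained on its output. El Firdoussi et al. (2025), cited below as [EF], proposed a solvable model of this effect. A Gaussian generator is fitted to a two-class mixture, its samples receive noisy labels, a verifier discards some of them, and the rest join the real data in a ridge regression. Their main result, Theorem 4.2, gives the limiting law of the test score and the test accuracy.

Their derivation uses four matrix-valued deterministic equivalents (Lemmas A.4, A.5, D.1 and D.2). It then evaluates the second moment as three double sums, removing two samples at a time. It is the only derivation we know of.

The printed statement cannot be proved, because it has counterexamples (Section 5). We therefore determine the same three quantities, namely the mean, the variance and the accuracy, with their correct values. We do so both for the model defined in [EF] and for the simplified model that their appendix analyzes.

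**Summary of contributions.**

- We give a complete proof of the corrected theorem whose only random matrix ingredient is a short trace identity (Lemma A.1).
- We cover the whole range of dimension ratios in [EF], including the boundary values, and the dependence between the generator and the real training data.
- We locate the errors in the printed formula and identify regimes where it agrees with ours.

## 2 Related Work

The independence of a Gaussian sample mean and the centred scatter matrix goes back to Fisher and Cochran. It is standard in high-dimensional discriminant analysis (Dobriban & Wager, 2018; Wang & Jiang, 2018). Tiomoko (2026, Lemma 3.1) uses it to reduce least-squares classifiers on clean data to a rank-one problem. Our first step is the same reduction with four groups.

Lemma A.1 is a finite-sample, weighted form of a relation found in Ledoit & Péché (2011). We prove it by the usual rank-one argument (Silverstein & Bai, 1995). Obtaining squared resolvents by differentiating in the ridge parameter is also a known device, used for instance by Dobriban & Wager (2018).

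The verifier model comes from Feng et al. (2024). El Firdoussi & Seddik (2024) treat label noise without a fitted generator. Morisset et al. (2025) derive deterministic equivalents for data-dependent augmentation in precision matrix estimation.

The closest work is [EF], to which the model and the question are due. Our addition is the observation that real noise, synthetic noise and generator error all obey one identity, and that its three instances form a closed system. The spectrum of the estimated covariance is never needed.

## 3 Theoretical Setup

**Real data.** We observe $x_i=y_i\mu+z_i\in\mathbb R^p$ for $i\le n$, with labels $y_i=\pm1$ and independent $z_i\sim\mathcal N(0,I)$. Write $r=\|\mu\|$.

**Generative model.** From $\hat n$ real samples, the generator computes
$$\hat\mu=\frac1{\hat n}\sum_i y_ix_i,\qquad \hat C=\frac1{\hat n}\sum_i(y_ix_i-\hat\mu)(y_ix_i-\hat\mu)^\top .$$
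We treat three versions at once.

- **(S) Shared.** These are the first $\hat n\le n$ training samples. This is the model defined in Section 3 of [EF].
- **(H) Held out.** These samples are independent of the real training data.
- **(O) Oracle mean.** Here $\hat\mu=\mu$, and $\hat C$ is the uncentred sample covariance of $\hat n$ fresh $\mathcal N(0,I)$ vectors. This is the model analyzed in Appendix D of [EF].

**Synthetic data.** For $i\le m$, let $\tilde x_i=\bar y_i\hat\mu+\hat C^{1/2}\tilde z_i$, with $\bar y_i=\pm1$ and fresh $\tilde z_i\sim\mathcal N(0,I)$. The observed label $\tilde y_i$ differs from $\bar y_i$ with probability $\varepsilon$. A sample is kept ($q_i=1$) with probability $\phi$ if its label is right and $\rho$ if it is wrong, and otherwise $q_i=0$. Flips and pruning decisions are independent across samples. All labels and decisions are independent of the Gaussian vectors.

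**Objective.** Put $N=n+m$, $X=(x_1,\dots,x_n,q_1\tilde x_1,\dots,q_m\tilde x_m)$ and $\mathbf y=(y_1,\dots,y_n,\tilde y_1,\dots,\tilde y_m)^\top$. The classifier is $w=(XX^\top/N+\gamma I)^{-1}X\mathbf y/N$. It minimizes
$$\mathcal L(w)=\frac1N\sum_{i\le n}(y_i-w^\top x_i)^2+\frac1N\sum_{i\le m}q_i(\tilde y_i-w^\top\tilde x_i)^2+\gamma\|w\|^2. \tag{1}$$

## 4 Main Results

We work under Assumption 4.1 of [EF].

**Assumption 4.1 (Growth rate).** As $p,n,\hat n,m\to\infty$,
$$p/N\to\eta\in[0,\infty),\qquad p/\hat n\to\hat\eta\in[0,\infty),\qquad n/N\to\pi\in[0,1],\qquad r=O(1).$$

**Role of the generator.** The three models differ through two numbers. The first, $\tau$, is the fraction of the training set seen by the generator. The second, $\xi$, is the limit of $\|\hat\mu-\mu\|^2$.

| | (S) | (H) | (O) |
|---|---|---|---|
| $\tau$ | $\lim\hat n/N$ | $0$ | $0$ |
| $\xi$ | $\hat\eta$ | $\hat\eta$ | $0$ |

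In (S), $\tau=\eta/\hat\eta$ when $\hat\eta>0$. If $\hat\eta=0$ in (S), then $\eta=0$ and the mean and variance below do not depend on $\tau$, so any subsequential limit may be used.

### 4.1 Partially Synthetic: The General Theorem

Let $\alpha=\phi(1-\varepsilon)+\rho\varepsilon$ and $\lambda=\phi(1-\varepsilon)-\rho\varepsilon$, and set
$$\pi_0=\pi-\tau,\qquad \kappa=\alpha(1-\pi),\qquad \ell=\lambda(1-\pi),\qquad F(u)=\tau u+\frac{\kappa u}{1+\eta u}.$$
Consider the following system in $u,v\ge0$:
$$\gamma v+\frac{\pi_0v}{1+\eta v}+F(u)=1,\qquad u=v\bigl(1-\hat\eta F(u)\bigr). \tag{2}$$
By Lemma A.2, it has exactly one solution for $\gamma>0$ and at most one for $\gamma=0$. From the solution, define
$$b=\frac1v,\qquad \delta_r=\eta v,\qquad \delta_s=\eta u,$$
$$a_r=\frac{\pi_0}{1+\delta_r},\qquad a_s=\tau+\frac{\kappa}{1+\delta_s},\qquad c_s=\tau+\frac{\ell}{1+\delta_s},$$
$$a=a_r+\frac{a_s}{1+\xi a_sv},\qquad c=a_r+\frac{c_s}{1+\xi a_sv},$$
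$$\omega=\frac{u/v}{1+\hat\eta vF'(u)},\qquad D=\gamma+\frac{\pi_0}{(1+\delta_r)^2}+\omega F'(u).$$

**Theorem 4.2 (Corrected performance).** *Consider any of the three models under Assumption 4.1. Let $\gamma>0$, or let $\gamma=0$ and suppose that (2) has a solution. Put*
$$t=\frac{cr^2}{b+ar^2},\qquad \hat t=\frac{bt+\xi c_s}{b+\xi a_s}, \tag{3}$$
$$\sigma^2=\frac1{bD}\left[r^2(c-at)^2+\xi(c_s-a_s\hat t)^2+\eta\pi_0\frac{(1-t)^2}{(1+\delta_r)^2}+\eta\omega\,\frac{\kappa-2\ell\hat t+\kappa\hat t^2}{(1+\delta_s)^2}\right]. \tag{4}$$
*Then $\mu^\top w-t\to0$ and $\|w\|^2-\sigma^2\to0$ in probability. Consequently, for an independent real test point $x$ with label $y$,*
$$w^\top x\xrightarrow{\ \mathcal D\ }\mathcal N(yt,\sigma^2)$$
*along any sequence on which $r$ converges, with $t$ and $\sigma$ evaluated at the limit. If $\sigma$ stays away from zero, the test accuracy given the training data is $\Phi(t/\sigma)+o_P(1)$, where $\Phi$ is the standard normal distribution function.*

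The four terms of (4) come from the signal, the error in $\hat\mu$, the real samples unseen by the generator, and the synthetic samples. The proof is in Appendices A and B. Appendix C adds the endpoint $\gamma=0$.

### 4.2 Fully Synthetic: Label Noise Alone

**Corollary 4.3.** *In model (O), let $\pi=\hat\eta=0$ and $\alpha,\gamma>0$. Let $\delta\ge0$ solve $\gamma\delta^2+(\gamma+\alpha-\eta)\delta=\eta$, and put*
$$K=\alpha r^2+\alpha+\gamma(1+\delta),\qquad h=1-\frac{\alpha\eta}{(\alpha+\gamma(1+\delta))^2}.$$
*Then*
$$t=\frac{\lambda r^2}{K},\qquad \sigma^2+t^2=\frac{\lambda^2r^2}{hK}\left(\frac{r^2+1}{K}-\frac{2(1-h)}{\alpha}\right)+\frac{1-h}{h}.$$

*Proof.* Here $u=v$, $\delta_r=\delta_s=\delta$, $\omega=1$ and $D=bh$. Equation (3) gives $t$, and (4) becomes $h\sigma^2=\lambda^2r^2/K^2+(1-h)(1-2\lambda t/\alpha+t^2)$. ∎

These are the expressions of Corollary 4.3 in [EF], except that their equation for $\delta$ has $\alpha\eta$ in place of $\eta$. Their conclusion that the accuracy passes smoothly through $1/2$ at $\lambda=0$, for $\eta>0$, is unaffected.

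## 5 Comparison and Counterexamples

Nothing in this section is used in the proof. We read the symbol $m$ in the theorem of [EF] as the mean of the score, as is evidently intended.

### 5.1 The printed formula

With $\delta_g=v/u-1$, system (2) is equivalent to
$$\delta_r=\frac\eta b,\qquad \delta_s=\frac{\delta_r}{1+\delta_g},\qquad \delta_g=\frac{\hat\eta a_s}{b},\qquad b=\gamma+a_r+\frac{a_s}{1+\delta_g}. \tag{5}$$
After expansion, the mean and variance in [EF] are (3)–(5) with three changes.

1. **They take $\tau=\xi=0$.** This replaces (S) by (O). However, $\|\hat\mu-\mu\|^2\to\hat\eta$, so the estimated mean is inconsistent when $\hat\eta>0$.

2. **They take $\delta_s=\alpha\delta_r/(1+\delta_g)$.** The factor $\alpha$ comes from averaging $q_i$ inside a Sherman–Morrison denominator. That denominator matters only when $q_i=1$.

3. **They replace $\omega$ and $D$** by
$$\omega_{\rm EF}=\frac1{(1+\delta_g)^2},\qquad D_{\rm EF}=\gamma+\frac{\pi}{(1+\delta_r)^2}+\frac{a_s}{(1+\delta_g)^2}-\frac{\kappa\delta_r}{(1+\delta_s)^2(1+\delta_g)^4}. \tag{6}$$
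In their notation $D_{\rm EF}=bh_1h_2$. The cause is the value of $b_2$ in their Lemma D.3. As $\gamma\to\infty$, it would give $\frac1p\operatorname{tr}\hat C^2\to1$, whereas the limit is $1+\hat\eta$.

The third change has no effect when $\eta\hat\eta\kappa=0$. In that case, for model (O) and with the extra $\alpha$ removed, Theorem 4.2 is exactly the printed formula.

### 5.2 A counterexample in all three models

Take $n=m=p$, $\hat n=2p/3$, $r=1$, $\gamma=1/12$, $\varepsilon=0$ and $\phi=1$. The printed system has the solution $b=1/2$, $\delta_r=\delta_g=1$, $\delta_s=1/2$. It predicts mean $7/13$ and variance $558/845$.

In (S) and (H), equation (5) gives $a=c=b-\gamma$, each model with its own $b$. The true mean is therefore
$$t=\frac{b-\gamma}{2b-\gamma}<\frac12<\frac7{13}.$$
In (O) the mean is $7/13$, but $\omega=3/10$ and $D=11/40$. The true variance is $1256/1859\ne558/845$.

### 5.3 Two checks that do not use Theorem 4.2

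**Strong regularization.** Take (S) with $\hat n=n=m=p$, $r=1$, $\varepsilon=0$ and $\phi=1$. As $\gamma\to\infty$, the direction of $w$ becomes that of
$$X\mathbf y/N=\hat\mu+\frac{\sqrt m}{N}\hat C^{1/2}g,\qquad g\sim\mathcal N(0,I).$$
The inner product of this vector with $\mu$ tends to $1$, and its squared norm tends to $1+1+\frac14$. The accuracy is thus $\Phi(2/3)\approx0.75$, in agreement with (4). The printed formula gives $\Phi(\sqrt{2/3})\approx0.79$, the value for $2p$ independent real samples.

**Random pruning.** In Corollary 4.3 with $\varepsilon=0$, pruning only shrinks the sample. The answer must therefore be invariant under $(\alpha,\eta,\gamma)\mapsto(1,\eta/\alpha,\gamma/\alpha)$. Our equation for $\delta$ has this invariance, and the printed one does not.

## 6 Conclusion and Limitations

Two traces and their derivatives determine the performance of the ridge classifier in the model of [EF]. Computing them directly shortens the proof and accounts for the estimated mean and the shared data.

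The result replaces the printed formula, which holds only in special cases. The argument relies on the real noise being Gaussian and isotropic, as it is in the main theorem of [EF]. It does not address their auxiliary Theorem B.1 on arbitrary synthetic covariances.

# Appendix

## A Useful Lemmas

**Notation.** A vector or matrix is *standard* if its entries are i.i.d. $\mathcal N(0,1)$. We write $A\approx B$ when $A-B\to0$ in probability. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

We use two elementary Gaussian facts.

**Mean and scatter.** The mean and the centred scatter matrix of $k\ge1$ i.i.d. $\mathcal N(\theta,BB^\top)$ vectors are jointly distributed as $\theta+Bg/\sqrt k$ and $BGG^\top B^\top$. Here $g$ and $G$ are independent and standard, and $G$ has $k-1$ columns. To see this, multiply the data matrix on the right by an orthogonal matrix with first column $\mathbf 1/\sqrt k$.

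**Quadratic forms.** Let $M$ be symmetric, let $\zeta\sim\mathcal N(0,\Sigma)$, and let $\zeta'$ be independent of $\zeta$ with $\mathbb E\zeta'\zeta'^\top=\Sigma'$. Then
$$\begin{aligned}
\operatorname{Var}(\zeta^\top M\zeta)&=2\operatorname{tr}(\Sigma M\Sigma M)\le2\|M\|^2\|\Sigma\|_F^2,\\
\mathbb E(\zeta^\top M\zeta')^2&=\operatorname{tr}(\Sigma M\Sigma'M)\le\|M\|^2\|\Sigma\|_F\|\Sigma'\|_F.
\end{aligned}\tag{7}$$

**Lemma A.1 (Trace identity).** *Let $Y$ have $k$ i.i.d. $\mathcal N(0,C)$ columns. Let $A\succeq\gamma I\succ0$ and $T\succeq0$ be deterministic, and let $R=(A+YTY^\top)^{-1}$. Then*
$$\mathbb E\Bigl|\operatorname{tr}(RYY^\top)-\operatorname{tr}(RC)\bigl(k-\operatorname{tr}(RYTY^\top)\bigr)\Bigr|\le\frac{3k\|C\|_F}{\gamma}.$$

*Proof.* Right multiplication by an orthogonal matrix preserves both $YY^\top$ and the law of $Y$, so we may take $T$ diagonal. For each column $Y_i$, the matrix $R_i=(R^{-1}-T_{ii}Y_iY_i^\top)^{-1}$ is independent of $Y_i$. Sherman–Morrison gives
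$$Y_i^\top RY_i=f_i\,Y_i^\top R_iY_i,\qquad f_i:=\frac1{1+T_{ii}Y_i^\top R_iY_i}=1-T_{ii}Y_i^\top RY_i\in(0,1].$$
The expression inside the absolute value is therefore $\sum_if_i\bigl(Y_i^\top R_iY_i-\operatorname{tr}RC\bigr)$. By (7), $\mathbb E|Y_i^\top R_iY_i-\operatorname{tr}R_iC|\le\sqrt2\|C\|_F/\gamma$. The matrix $R_i-R$ has rank at most one and norm at most $1/\gamma$, so $|\operatorname{tr}(R_i-R)C|\le\|C\|_F/\gamma$. Summing over $i$ finishes the proof. ∎

**Lemma A.2 (Fixed point).** *System (2) has exactly one solution if $\gamma>0$, and at most one if $\gamma=0$. Wherever it exists, the solution has $u,v,D>0$, depends smoothly on $\gamma$, and satisfies*
$$-\frac{dv}{d\gamma}=\frac vD,\qquad -\frac{du}{d\gamma}=\frac{\omega v}{D}.$$

*Proof.* The second equation forces $\hat\eta F(u)<1$ and reads $v=u/(1-\hat\eta F(u))$. Since $F$ is nondecreasing, this is a smooth bijection from $\{u\ge0:\hat\eta F(u)<1\}$ onto $[0,\infty)$, with positive derivative. Its inverse $u(v)$ has derivative $\omega$.

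After we substitute $u(v)$, the left side of the first equation vanishes at $v=0$ and has derivative $D\ge\gamma$. Moreover, $D>0$ unless that side is identically zero. The intermediate value and implicit function theorems give the claims. ∎

## B Random Matrix Analysis of the Classifier

We prove Theorem 4.2 for $\gamma>0$. Given the training data, the test score has exactly the law $\mathcal N(y\mu^\top w,\|w\|^2)$. It therefore suffices to show that $\mu^\top w\approx t$ and $\|w\|^2\approx\sigma^2$.

### B.1 Separating means from scatter

Multiply each sample and its observed label by its true label, which leaves (1) unchanged. The retained samples then fall into four groups, of sizes $n_j$.

| $j$ | Group | Target $s_j$ | Centre $\theta_j$ | $\pi_j=\lim n_j/N$ |
|---|---|---|---|---|
| 0 | real, unseen by the generator | $1$ | $\mu$ | $\pi-\tau$ |
| 1 | real, seen by the generator | $1$ | $\hat\mu$ | $\tau$ |
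| 2 | synthetic, right label | $1$ | $\hat\mu$ | $(\kappa+\ell)/2$ |
| 3 | synthetic, wrong label | $-1$ | $\hat\mu$ | $(\kappa-\ell)/2$ |

Group 1 is empty in (H) and (O). The last two limits hold by the law of large numbers. Passing to subsequences and conditioning on the labels and pruning decisions, we may treat the $n_j$ as deterministic.

Apply the mean and scatter decomposition to the generator's sample. It gives $\hat\mu=\mu+e$ and $\hat C=BB^\top$, where $B=Z/\sqrt{\hat n}$, the matrix $Z$ is standard with $\hat n-1$ columns, and $e\sim\mathcal N(0,I/\hat n)$. In (O), instead, $e=0$ and $Z$ has $\hat n$ columns.

Next apply it to group 0 and, conditionally on the generator, to groups 2 and 3. The total within-group scatter, divided by $N$, is
$$W=W_r+\frac{n_1}N\hat C+W_s,\qquad W_r=\frac1NG_rG_r^\top,\qquad W_s=\frac1NBG_sG_s^\top B^\top. \tag{8}$$
Here $G_r$ and $G_s$ are standard, with $\pi_0N+o(N)$ and $\kappa N+o(N)$ columns. A nonempty group $j$ has sample mean $\theta_j+\sqrt{N/n_j}\,\zeta_j$, where
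$$\zeta_0=g_0/\sqrt N,\qquad\zeta_1=0,\qquad\zeta_2=Bg_2/\sqrt N,\qquad\zeta_3=Bg_3/\sqrt N$$
and the $g_j$ are standard. The objects $e,g_0,g_2,g_3,Z,G_r,G_s$ are independent.

Put $R=(W+\gamma I)^{-1}$. The objective becomes
$$\mathcal L(w)=\sum_jd_j^2+w^\top R^{-1}w,\qquad d_j=\sqrt{n_j/N}\,(s_j-\theta_j^\top w)-\zeta_j^\top w,$$
where we set $d_j=0$ for an empty group. At the minimizer, $\sum_jd_j^2\le\mathcal L(0)\le1$, and the vanishing of the gradient reads
$$w=R\Bigl(\beta\mu+\hat\beta e+\sum_jd_j\zeta_j\Bigr),\qquad \beta=\sum_{j\ge0}\sqrt{\tfrac{n_j}N}\,d_j,\qquad \hat\beta=\sum_{j\ge1}\sqrt{\tfrac{n_j}N}\,d_j. \tag{9}$$
All the coefficients in (9) are at most $1$ in absolute value.

### B.2 Trace identities

Define
$$v_p=\tfrac1p\operatorname{tr}R,\qquad u_p=\tfrac1p\operatorname{tr}R\hat C,\qquad P_r=\tfrac1p\operatorname{tr}RW_r,\qquad P_s=\tfrac1p\operatorname{tr}RW_s.$$
These are nonnegative, $\mathbb Eu_p\le1/\gamma$, and the trace of $R(W+\gamma I)=I$ gives
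$$\gamma v_p+P_r+\tfrac{n_1}Nu_p+P_s=1. \tag{10}$$
In particular, all four are bounded in probability.

Apply Lemma A.1 to each of the three Gaussian matrices in (8), conditionally on the other two.

| $Y$ | $C$ | $T$ | Divide by | Result |
|---|---|---|---|---|
| $G_r$ | $I$ | $I/N$ | $pN$ | $P_r\approx v_p(\pi_0-\eta P_r)$ |
| $BG_s$ | $\hat C$ | $I/N$ | $pN$ | $P_s\approx u_p(\kappa-\eta P_s)$ |
| $Z$ | $I$ | $(n_1I+G_sG_s^\top)/(N\hat n)$ | $p\hat n$ | $u_p\approx v_p\bigl(1-\hat\eta(\tau u_p+P_s)\bigr)$ |

In each row the error from the lemma is $O_P(p^{-1/2})$, because $\|I\|_F^2=p$ and $\mathbb E\|\hat C\|_F^2\le p(1+(p+1)/\hat n)=O(p)$.

The first two rows give $P_r\approx\pi_0v_p/(1+\eta v_p)$ and $\tau u_p+P_s\approx F(u_p)$. With these substitutions, (10) and the third row say that $(u_p,v_p)$ solves (2) up to $o_P(1)$. The system is continuous on $[0,\infty)^2$ and has a unique solution there. Since $(u_p,v_p)$ is bounded in probability, it follows that $u_p\approx u$ and $v_p\approx v$.

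This holds for every $\gamma>0$. Diagonalizing $W$ shows that $v_p$ and $u_p$ are convex in $\gamma$, so their derivatives lie between their left and right difference quotients. Let $p\to\infty$, and then let the increment tend to zero. Since $dR/d\gamma=-R^2$, Lemma A.2 yields, for $k=1,2$,
$$\tfrac1p\operatorname{tr}R^k\approx v^{(k)},\qquad\tfrac1p\operatorname{tr}R^k\hat C\approx u^{(k)},$$
where $(v^{(1)},u^{(1)})=(v,u)$ and $(v^{(2)},u^{(2)})=(v/D,\ \omega v/D)$.

Now let $U=(\mu,e,\zeta_0,\zeta_2,\zeta_3)$. We claim that, for $k=1,2$,
$$U^\top R^kU\approx\operatorname{diag}\bigl(r^2v^{(k)},\ \xi v^{(k)},\ \eta v^{(k)},\ \eta u^{(k)},\ \eta u^{(k)}\bigr). \tag{11}$$
Given $Z,G_r,G_s$, the last four columns of $U$ are independent centred Gaussian vectors. Their covariances are among $0$, $I/\hat n$, $I/N$ and $\hat C/N$, all of Frobenius norm $o_P(1)$. So (7) proves (11) for every entry except $\mu^\top R^k\mu$.

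For that entry, note that by (8) the law of $R$ is invariant under orthogonal conjugation. Hence $\mu^\top R^k\mu$ has the law of $r^2g^\top R^kg/\|g\|^2$, with $g\sim\mathcal N(0,I/p)$ independent of $R$, and (7) applies again.

### B.3 Test expectation

Write $t_p=\mu^\top w$ and $\hat t_p=\hat\mu^\top w$. Multiply (9) by $U^\top$ and use (11) with $k=1$. Because the coefficients in (9) are bounded, their dependence on the data does not matter, and we obtain
$$t_p\approx r^2v\beta,\qquad\hat t_p-t_p\approx\xi v\hat\beta,\qquad\zeta_0^\top w\approx\delta_rd_0,\qquad\zeta_j^\top w\approx\delta_sd_j\quad(j=2,3). \tag{12}$$
Inserting the last two relations in the definition of $d_j$ gives
$$d_0\approx\sqrt{\pi_0}\,\frac{1-t_p}{1+\delta_r},\qquad d_1\approx\sqrt\tau\,(1-\hat t_p),\qquad d_j\approx\sqrt{\pi_j}\,\frac{s_j-\hat t_p}{1+\delta_s}\quad(j=2,3). \tag{13}$$
Along a subsequence where a group is empty, both sides of its relation vanish. Summing as in (9),
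$$\hat\beta\approx c_s-a_s\hat t_p,\qquad\beta\approx a_r(1-t_p)+\hat\beta.$$
The second relation in (12) now gives $\hat\beta\approx(c_s-a_st_p)/(1+\xi a_sv)$, and hence $\beta\approx c-at_p$. The first two relations in (12) become
$$bt_p\approx r^2(c-at_p),\qquad b(\hat t_p-t_p)\approx\xi(c_s-a_s\hat t_p).$$
Solving them yields $t_p\approx t$ and $\hat t_p\approx\hat t$, with $t$ and $\hat t$ as in (3).

### B.4 Test variance

Take the squared norm of (9) and use (11) with $k=2$:
$$\|w\|^2\approx\frac vD\Bigl[r^2\beta^2+\xi\hat\beta^2+\eta d_0^2+\eta\omega(d_2^2+d_3^2)\Bigr].$$
Substituting $\beta\approx c-at$, $\hat\beta\approx c_s-a_s\hat t$ and (13) gives (4). This proves Theorem 4.2 for $\gamma>0$. ∎

## C Particular Case: No Regularization

Suppose that (2) has a solution at $\gamma=0$, and write $w_\gamma$ for the classifier with parameter $\gamma$. It suffices to show that $W\succeq c_0I$ with probability tending to one, for some constant $c_0>0$. On that event $XX^\top/N\succeq W$ is invertible and $c_0\|w_0\|^2\le\mathcal L(w_0)\le1$. Hence
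$$\|w_0-w_\gamma\|=\gamma\bigl\|(XX^\top/N+\gamma I)^{-1}w_0\bigr\|\le\gamma c_0^{-3/2}.$$
By Lemma A.2, $t$ and $\sigma^2$ are continuous at $\gamma=0$, uniformly for bounded $r$. The theorem follows by letting $p\to\infty$ and then $\gamma\downarrow0$.

To bound $W$, we use Davidson & Szarek (2001, Theorem II.13). For a standard $k\times k'$ matrix $G$ with $k\le k'$, and any $s>0$,
$$\mathbb P\bigl(s_{\min}(G)\le\sqrt{k'}-\sqrt k-s\bigr)\le e^{-s^2/2}.$$
Thus, if $k'\to\infty$ and $\limsup k/k'<1$, the matrix $GG^\top/k'$ is bounded below by a positive constant with probability tending to one. All lower bounds below are meant in this sense.

**Case $\eta<\pi$.** The first two terms of (8) sum to $GG^\top/N$, where $G$ is standard with at least $n-2$ columns. The bound applies directly.

**Case $\eta=\pi=0$.** System (2) reads $\kappa u=1$ and $u=v(1-\hat\eta)$, so $\kappa>0$ and $\hat\eta<1$. The matrix $W_s$ has the law of $\hat C^{1/2}(GG^\top/N)\hat C^{1/2}$, where $G$ is an independent standard matrix with $p$ rows and $\kappa N+o(N)$ columns. Both $\hat C$ and $GG^\top/N$ are bounded below.

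**Case $\eta\ge\pi$ and $\eta>0$.** System (2) gives
$$\eta=\frac{\pi_0\delta_r}{1+\delta_r}+\eta F(u),\qquad \eta F(u)<\lim\frac{\hat n}N\in(0,\infty].$$
In (S) this would imply $\eta<\pi$, so the model is (H) or (O). Then $\tau=0$ and $0<\eta F(u)<\kappa$. Writing $k_-\le k_+$ for the two dimensions of $G_s$, we obtain $\eta<\pi+\lim k_-/N$.

Choose $k=\lfloor(1-\epsilon_0)k_-\rfloor$, with $\epsilon_0>0$ so small that $\eta<\pi+\lim k/N$. Apply the bound to a $k\times k_+$ submatrix of $G_s$ or of its transpose. Since $k_+\ge\hat n-1$, the matrix $G_sG_s^\top/\hat n$ has at least $k$ eigenvalues above some constant $c_1\in(0,1]$. Let the columns of $V$ be $k$ corresponding orthonormal eigenvectors. Then
$$W\succeq\frac{c_1}N\,(G_r,\ ZV)(G_r,\ ZV)^\top .$$
As $V$ depends only on $G_s$, the matrix $(G_r,ZV)$ is standard. It has $n-1+k$ columns, and $\lim p/(n-1+k)<1$. One more application of the bound completes the proof. ∎
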